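\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setY}{\mathcal{Y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bmx}{\begin{bmatrix}}
\newcommand{\emx}{\end{bmatrix}}
\DeclareMathOperator{\vdm}{vdm}
\DeclareMathOperator{\VDM}{VDM}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{On the factorization of certain bivariate Vandermonde determinants: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of De Marchi and Usevich. It factors the Vandermonde determinant, on a tensor product grid, of the Hadamard product of two polynomial matrices $P(x)$ and $Q(y)$, where $P$ has constant rows above the diagonal and $Q$ has constant columns on and below it. The proof uses only column operations and the determinant of a Kronecker product, and it works for grids of any size. The factorization for Padua-like points is recovered as a corollary.
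\end{abstract}
\end{frontmatter}

\section{Introduction}
The starting point of this note is the paper \cite{DU14} of De Marchi and Usevich, whose main theorem writes certain bivariate Vandermonde determinants as products of univariate ones. The theorem comes from interpolation at the Padua points, so we describe these first.

For a degree $d\ge1$, take the Chebyshev--Lobatto nodes
\[
x_i=\cos\frac{(i-1)\pi}{d}\quad(1\le i\le d+1),\qquad
y_j=\cos\frac{(j-1)\pi}{d+1}\quad(1\le j\le d+2).
\]
Up to a symmetry of the square $[-1,1]^2$, the Padua points are
\begin{equation}\label{eq:padua}
\calA_d:=\{(x_i,y_j)\mid i\equiv j \bmod 2\}.
\end{equation}
They are unisolvent for polynomials of total degree at most $d$, and their Lebesgue constant is $\mathcal{O}((\log d)^2)$ \cite{BCM06}. The odd indices form one tensor product grid and the even indices form another. With other nodes $x_i$, $y_j$, the set \eqref{eq:padua} is called \emph{Padua-like}.

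Bos, De Marchi and Waldron \cite{BMW09} conjectured a product formula for the Vandermonde determinant of Padua-like points of even degree. The missing step was proved in \cite[Proposition~1]{DU14}, for grids of size $m\times m$ and $m\times(m+1)$, by an induction based on Schur complements and divided differences. Pierro de Camargo and De Marchi \cite{CM15} extended that identity to arbitrary functions and to general rectangular grids, so these two extensions are not new here. Floater \cite{Flo17} proved the unisolvence of interlacing pairs of rectangular grids by means of Newton polynomials and divided differences. Brown \cite{Bro25} used Specht modules to expand a wider class of determinants as sums of factorizing terms, and suggested that his expansions could explain factorizations such as that of \cite{DU14}. We know \cite{CM15} and \cite{Flo17} from their abstracts and have not examined their proofs; the step-by-step comparison in Section~\ref{sec:discussion} is therefore with \cite{DU14}.

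This note proves the whole of \cite[Proposition~1]{DU14} by changes of basis alone. We turn the given array of polynomials into a tensor product basis, one column or row at a time. If this is done in the right order, every step is a change of basis in a single variable, and the determinants of these changes give the required factors.

\section{Notation}
We write $\bbR^{m\times n}[x]$ for the $m\times n$ matrices whose entries are real polynomials in $x$. The $j$-th column and the $i$-th row of $P$ are $P_{:,j}$ and $P_{i,:}$. The Hadamard product $P\circ Q$ of $P\in\bbR^{m\times n}[x]$ and $Q\in\bbR^{m\times n}[y]$ has entries $P_{ij}(x)Q_{ij}(y)$.

Given a list of points $\calA=(a_1,\dots,a_N)$ and a list of functions $F=(f_1,\dots,f_N)$, put
\[
\VDM(\calA,F):=[f_s(a_r)]_{r,s=1}^N,\qquad \vdm(\calA,F):=\det\VDM(\calA,F).
\]
The entries of a matrix, and the points $(x_i,y_j)$ of a grid, are always listed in the lexicographic order of $(i,j)$.

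We use two standard properties of determinants. The first is the rule for column operations. Let $G$ be obtained from $F$ by replacing $k$ of its members $f_{s_1},\dots,f_{s_k}$ with $g_1,\dots,g_k$. If $(f_{s_1},\dots,f_{s_k})^\top=C\,(g_1,\dots,g_k)^\top$ on $\calA$ for some $C\in\bbR^{k\times k}$, possibly singular, then
\begin{equation}\label{eq:change}
\vdm(\calA,F)=\det C\cdot\vdm(\calA,G).
\end{equation}
Indeed, $\VDM(\calA,F)=\VDM(\calA,G)E$, where $E$ is the identity matrix with one principal submatrix replaced by $C^\top$. We say that the replacement \emph{extracts the factor} $\det C$. The second property is
\begin{equation}\label{eq:kron}
\det(U\otimes V)=(\det U)^n(\det V)^m,\qquad U\in\bbR^{m\times m},\quad V\in\bbR^{n\times n},
\end{equation}
which follows from $U\otimes V=(U\otimes I_n)(I_m\otimes V)$; see \cite[Ch.~4]{HJ91}.

\section{Factorization on a tensor product grid}
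\subsection{The main result}
\begin{proposition}\label{prop:main}
Let $m,n\ge1$, and let $p_0(x),\dots,p_{m-1}(x)$ and $q_0(y),\dots,q_{n-1}(y)$ be monic polynomials, each of degree equal to its index. Suppose that $P\in\bbR^{m\times n}[x]$ and $Q\in\bbR^{m\times n}[y]$ satisfy
\begin{equation}\label{eq:form}
P_{ij}=p_{i-1}\quad\text{for } i<j,\qquad\qquad Q_{ij}=q_{j-1}\quad\text{for } i\ge j,
\end{equation}
all other entries being arbitrary. Then, for any real nodes $\setX=(x_1,\dots,x_m)$ and $\setY=(y_1,\dots,y_n)$,
\begin{equation}\label{eq:main}
\vdm(\setX\times\setY,P\circ Q)=\prod_{j=1}^n\vdm(\setX,P_{:,j})\cdot\prod_{i=1}^m\vdm(\setY,Q_{i,:}).
\end{equation}
\end{proposition}

\noindent{\bf Remark}. The cases $n=m$ and $n=m+1$ are \cite[Proposition~1]{DU14}, where the ordering is left free and the formula carries a sign $\pm$. Any $p_k$ or $q_k$ that does not occur in \eqref{eq:form} can be taken to be $x^k$ or $y^k$.

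\begin{proof}
If a node is repeated, both sides vanish. Otherwise put $p:=(p_0,\dots,p_{m-1})^\top$ and $q:=(q_0,\dots,q_{n-1})$. Then $\alpha:=\vdm(\setX,p)$ and $\beta:=\vdm(\setY,q)$ equal the classical Vandermonde determinants of $\setX$ and $\setY$, and are nonzero.

Overwrite the columns of $P$ with $p$ and the rows of $Q$ with $q$, one at a time, in the order
\[
P_{:,1},\quad Q_{1,:},\quad P_{:,2},\quad Q_{2,:},\quad\dots,
\]
skipping those that do not exist. No entry is overwritten twice, so each of these vectors still has its original value when its turn comes.

At the turn of $P_{:,j}$, every entry in column $j$ of $Q$ equals $q_{j-1}$: the rows $i<j$ have been overwritten, and \eqref{eq:form} covers the rows $i\ge j$. So the step changes column $j$ of $P\circ Q$ from $q_{j-1}P_{:,j}$ to $q_{j-1}p$. Since $\alpha\ne0$, we have $P_{:,j}=Cp$ on $\setX$ for a real matrix $C$, and hence $q_{j-1}P_{:,j}=C(q_{j-1}p)$ on $\setX\times\setY$. By \eqref{eq:change}, the step extracts the factor $\det C=\vdm(\setX,P_{:,j})/\alpha$.

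At the turn of $Q_{i,:}$, every entry in row $i$ of $P$ equals $p_{i-1}$: the columns $j\le i$ have been overwritten, and \eqref{eq:form} covers the columns $j>i$. In the same way, this step extracts the factor $\vdm(\setY,Q_{i,:})/\beta$.

At the end the entries of $P\circ Q$ are $p_{i-1}(x)q_{j-1}(y)$, whose Vandermonde matrix is $\VDM(\setX,p)\otimes\VDM(\setY,q)$. By \eqref{eq:kron}, the original determinant is therefore
\[
\prod_{j=1}^n\frac{\vdm(\setX,P_{:,j})}{\alpha}\cdot\prod_{i=1}^m\frac{\vdm(\setY,Q_{i,:})}{\beta}\cdot\alpha^n\beta^m,
\]
which is \eqref{eq:main}.
\end{proof}

\subsection{Discussion}\label{sec:discussion}
As an example, take $m=2$, $n=3$, polynomials $a(x)$ and $b(y)$, and
\[
P=\bmx a&1&1\\ xa&a&x\emx,\qquad Q=\bmx 1&b&yb\\ 1&y&b\emx .
\]
With $p=(1,x)^\top$ and $q=(1,y,y^2)$, the Hadamard product passes through the stages
\begin{multline*}
\bmx a&b&yb\\ xa&ya&xb\emx
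\xrightarrow{\text{column }1}
\bmx 1&b&yb\\ x&ya&xb\emx
\xrightarrow{\text{row }1}
\bmx 1&y&y^2\\ x&ya&xb\emx\\
\xrightarrow{\text{column }2}
\bmx 1&y&y^2\\ x&xy&xb\emx
\xrightarrow{\text{row }2}
\bmx 1&y&y^2\\ x&xy&xy^2\emx,
\end{multline*}
and the step for column $3$ changes nothing. The second column starts as $(b,ya)^\top$, which mixes the two variables. By its turn it has become $y\,(1,a)^\top$, and a change of basis in $x$ suffices.

The alternation between columns and rows is already present in the induction of \cite{DU14}, and so is the extraction of the first factor $\vdm(\setX,P_{:,1})$. The difference lies in what is left in the place of that column. In \cite{DU14} it is a column of identity blocks, which is eliminated by a Schur complement. This removes a node and replaces $Q$ by a matrix of divided differences. One then has to check that the smaller matrices satisfy the hypotheses after the variables are exchanged, and to prove a second determinant identity that restores the removed node. Leaving $p$ in that place makes the next row ready at once. The grid never changes, and none of these further steps is needed.

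The same proof also shows which shapes can replace the two triangles in \eqref{eq:form}. Let $S\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$ and $S_i:=\{j\mid(i,j)\in S\}$. Let $P$ and $Q$ be $m\times n$ matrices of real functions on $\setX$ and $\setY$, respectively. We say that $(P,Q)$ \emph{has pattern} $S$ if, for some functions $p_0,\dots,p_{m-1}$ and $q_0,\dots,q_{n-1}$,
\[
P_{ij}=p_{i-1}\quad\text{for }(i,j)\notin S,\qquad\qquad Q_{ij}=q_{j-1}\quad\text{for }(i,j)\in S.
\]

\begin{proposition}\label{prop:pattern}
Let $\setX$ and $\setY$ consist of $m$ and $n$ distinct nodes. Then \eqref{eq:main} holds for all pairs $(P,Q)$ with pattern $S$ if and only if $S_1,\dots,S_m$ are totally ordered by inclusion.
\end{proposition}
\begin{proof}
Suppose that the sets are totally ordered. Treat the rows of $Q$ in order of increasing $S_i$. Just before row $i$, treat those columns $j\in S_i$ of $P$ that have not yet been treated, and leave any remaining columns to the end. Then column $j$ precedes row $i$ exactly when $(i,j)\in S$. Hence column $j$ of $Q$ is constant at the turn of $P_{:,j}$, and row $i$ of $P$ is constant at the turn of $Q_{i,:}$. The previous proof now gives \eqref{eq:main} whenever $\alpha\beta\ne0$. Both sides of \eqref{eq:main} are polynomials in the nodal values of $p$, $q$ and the unconstrained entries, and $\alpha\beta$ is a nonzero polynomial in these values. So \eqref{eq:main} holds in general, by continuity.

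If the sets are not totally ordered, there are $(i,j),(k,l)\in S$ with $(i,l),(k,j)\notin S$. Start from $P_{rs}=x^{r-1}$ and $Q_{rs}=y^{s-1}$ for all $r,s$. Swap $P_{ij}$ with $P_{kl}$, and $Q_{il}$ with $Q_{kj}$. The new pair has pattern $S$. The entries of $P\circ Q$ have only been permuted, so the left side of \eqref{eq:main} is nonzero by \eqref{eq:kron}. The right side is zero, because $P_{:,j}$ contains $x^{k-1}$ twice.
\end{proof}

\section{Application to Padua-like points}
For completeness we derive the formula for which Proposition~\ref{prop:main} was first needed. The reduction is that of \cite{BMW09} and \cite[Section~4]{DU14}, written here for both parities of the degree.

\subsection{Main definitions}
Let $d\ge1$, and define $\calA_d$ by \eqref{eq:padua} from any distinct nodes $x_1,\dots,x_{d+1}$ and any distinct nodes $y_1,\dots,y_{d+2}$. Splitting the nodes into those of odd and of even index gives
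\[
\calA_d=(\setX^o\times\setY^o)\cup(\setX^e\times\setY^e).
\]
Put $m:=\lceil d/2\rceil$ and $n:=\lfloor d/2\rfloor+1$. Then $n\in\{m,m+1\}$, $d=m+n-1$, and
\[
|\setX^o|=n,\qquad|\setY^o|=m+1,\qquad|\setX^e|=m,\qquad|\setY^e|=n.
\]
Let $a(x):=\prod_{\xi\in\setX^o}(x-\xi)$ and $b(y):=\prod_{\eta\in\setY^o}(y-\eta)$, and define $m\times n$ matrices $P$ and $Q$ by
\begin{equation}\label{eq:PQ}
(P_{ij},Q_{ij}):=
\begin{cases}
\big(x^{i-j}a(x),\ y^{j-1}\big), & i\ge j,\\
\big(x^{i-1},\ y^{j-i-1}b(y)\big), & i<j.
\end{cases}
\end{equation}
The example in Section~\ref{sec:discussion} is the case $d=4$. Finally, let $\calB_k$ be the set of monomials in $x,y$ of total degree at most $k$ (empty for $k<0$), and let $\Delta$ denote the classical Vandermonde determinant of a list of nodes.

\subsection{The Vandermonde determinant}
\begin{corollary}
With $P$ and $Q$ as in \eqref{eq:PQ},
\[
\vdm(\calA_d,\calB_d)=\pm\,\Delta(\setX^o)^{m+1}\,\Delta(\setY^o)^{n}\,
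\prod_{j=1}^n\vdm(\setX^e,P_{:,j})\cdot\prod_{i=1}^m\vdm(\setY^e,Q_{i,:}).
\]
\end{corollary}
\begin{proof}
The set $\calB_d$ is the disjoint union of
\[
\calT:=\{x^ry^s\mid 0\le r<n,\ 0\le s\le m\},\qquad x^n\calB_{m-1},\qquad y^{m+1}\calB_{n-2}.
\]
Replace the last two parts with $a\calB_{m-1}$ and $b\calB_{n-2}$. This adds to each monomial only terms of lower total degree, so the determinant does not change. The new polynomials are exactly the entries of $P\circ Q$ with $i\ge j$ and with $i<j$, respectively, and they all vanish on $\setX^o\times\setY^o$. The Vandermonde matrix is thus block triangular, and
\[
\vdm(\calA_d,\calB_d)=\pm\vdm(\setX^o\times\setY^o,\calT)\cdot\vdm(\setX^e\times\setY^e,P\circ Q).
\]
Apply \eqref{eq:kron} to the first factor, and Proposition~\ref{prop:main} with $p_k=x^k$ and $q_k=y^k$ to the second.
\end{proof}

\begin{thebibliography}{BCM$^+$06}

\bibitem[BCM$^+$06]{BCM06}
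L.~Bos, M.~Caliari, S.~De Marchi, M.~Vianello, and Y.~Xu.
\newblock Bivariate Lagrange interpolation at the Padua points: the generating curve approach.
\newblock {\em Journal of Approximation Theory}, 143:15--25, 2006.

\bibitem[BMW09]{BMW09}
L.~Bos, S.~De Marchi, and S.~Waldron.
\newblock On the Vandermonde determinant of Padua-like points.
\newblock {\em Dolomites Research Notes on Approximation}, 2:1--15, 2009.

\bibitem[Bro25]{Bro25}
F.~Brown.
\newblock Multivariable Vandermonde determinants, amalgams of matrices and Specht modules.
\newblock {\em Journal of Algebra}, 678:253--278, 2025. arXiv:2604.20390.

\bibitem[CM15]{CM15}
A.~Pierro de Camargo and S.~De Marchi.
\newblock A few remarks on ``On certain Vandermonde determinants whose variables separate''.
\newblock {\em Dolomites Research Notes on Approximation}, 8:1--11, 2015.

\bibitem[DU14]{DU14}
S.~De Marchi and K.~Usevich.
\newblock On certain multivariate Vandermonde determinants whose variables separate.
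\newblock {\em Linear Algebra and its Applications}, 449:17--27, 2014. Cited with the numbering of arXiv:1311.6455.

\bibitem[Flo17]{Flo17}
M.~S. Floater.
\newblock Polynomial interpolation on interlacing rectangular grids.
\newblock {\em Journal of Approximation Theory}, 222:64--73, 2017.

\bibitem[HJ91]{HJ91}
R.~A. Horn and C.~R. Johnson.
\newblock {\em Topics in Matrix Analysis}.
\newblock Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
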